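# Converse control refinement for discrete-time descriptor systems: an order-sharp bound via pairs of scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximate simulation relation certifies that every controller of an abstract model can be refined to the plant. In the behavioural framework, however, a refined controller may use the whole future of the abstract trajectory, whereas a simulation relation responds one step at a time. We determine how much precision this difference can cost, measured by the peak Euclidean output error. Both systems are linear descriptor systems with $[E\ \ {-B}]$ of full row rank. The plant has order $n$ and unconstrained inputs, and the driving variable of the abstraction lies in an arbitrary fixed set. If every well-posed abstract controller can be refined with error $\varepsilon$, then a simulation relation of precision $cn\varepsilon$ exists, where $c$ is an absolute constant. The factor cannot be reduced below $2n-5$. A bound of the same order holds for any non-blocking abstraction, linear or not, provided that every two of its trajectories can be tracked without anticipating where they branch.

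## 1. Introduction

Controllers for large descriptor systems are often designed on a smaller model and then transferred to the plant. Chen et al. (2017) formulated this transfer in behavioural terms and proved that a simulation relation suffices to refine every well-posed controller. Approximate versions were developed by Chen (2017) and Haesaert et al. (2021). These results leave open what it means when no precise simulation relation exists. The abstraction may be poor, or the certificate may be conservative.

The behavioural notion of a controller gives a reason to suspect the certificate. A well-posed controller fixes one continuation of each initial state, so its refinement can be planned with full knowledge of the future. A simulation relation has no such knowledge.

In this paper, we show that this foresight is worth at most a factor proportional to the order of the plant, and that this growth is attained. The result concerns the peak Euclidean error, a linear plant with unconstrained inputs, and a linear abstraction whose driving variable lies in a fixed set. The bound does not depend on time constants, stability margins, the number of outputs or the size of the abstraction. It follows from a statement of Helly type about arbitrary abstractions: if every two scenarios can be tracked causally, then all of them can, with the error multiplied by $O(n)$.

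Simulation distances dominate trace distances, and the two differ in general (Girard and Pappas, 2007; de Alfaro et al., 2009). The converse theorems of Reissig et al. (2017) and Calbert et al. (2024) start from a prescribed causal architecture, which excludes foresight. Liu and Ozay (2023) quantify the value of preview for linear safety problems, with constants that depend on the system. Work on peak-to-peak control such as Stoorvogel (1995) compares different classes of causal controllers. For errors measured in energy, the absence of a gap is an instance of commutant lifting (Sarason, 1967). The closest order-dependent estimate is that of Boyd and Doyle (1987), who bound the peak gain of one given filter by $2n+1$ times its energy gain. Our hypothesis supplies neither a causal filter nor an energy bound. We know of no earlier bound on the present gap in terms of the order alone.

Section 2 sets up the framework and states the problem. Section 3 proves the converse and its sharpness, and Section 4 concludes.

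## 2. The behavioural framework

### 2.1 Descriptor systems and their abstractions

A descriptor system (DS) $\Sigma$ of *order* $n$ is given by
$$Ex(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),\qquad t\in\mathbb N,\tag{1}$$
with $E,A\in\mathbb R^{n\times n}$, $y(t)\in\mathbb R^k$, and a non-empty set $\mathbb X_0$ of initial states. Every DS in this paper is subject to the following condition from Chen et al. (2017). No further rank conditions are imposed.

**Assumption 1.** The matrix $[E\ \ {-B}]$ has full row rank.

Solving (1) for $(x(t+1),u(t))$ gives a *driving variable* (DV) representation
$$x(t+1)=A_dx(t)+B_ds(t),\qquad u(t)=C_ux(t)+D_us(t),\tag{2}$$
in which the free variable $s$ parametrises $\ker[E\ \ {-B}]$. The state sequence of a trajectory is called a *path*.

The *concrete* system is a DS $\Sigma$ with $s$ unconstrained. An *abstraction* $\Sigma_a$ consists of a state set $\mathbb X_a$, a non-empty initial set $\mathbb X_{a0}$, an output map $H_a:\mathbb X_a\to\mathbb R^k$, and a transition relation in which every state has a successor.

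Our main case is the *abstract DS*. This is a DS of any order, with a fixed DV representation, whose driving variable is restricted by $s_a(t)\in\mathbb S_a$. The non-empty set $\mathbb S_a$ is arbitrary. It may be a ball, a finite alphabet or the whole space.

We write $|\cdot|$ for the Euclidean norm and $\|y\|_\infty=\sup_t|y(t)|$. A concrete path $x$ *$\varepsilon$-tracks* an abstract path $\xi$ if $\|H_a(\xi)-Cx\|_\infty\le\varepsilon$.

### 2.2 Control and simulation

**Definition 1.** A *controller* is a set of signals, and the controlled behaviour is its intersection with the trajectories of the system. The controller is *well-posed* if every initial state has exactly one continuation in the controlled behaviour.

**Definition 2.** A well-posed controller for $\Sigma$ is an *$\varepsilon$-refinement* of a well-posed controller for $\Sigma_a$ if each controlled output $y$ of $\Sigma$ satisfies $\|y-y_a\|_\infty\le\varepsilon$ for some controlled output $y_a$ of $\Sigma_a$.

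**Definition 3.** A relation $\mathcal R\subseteq\mathbb X_a\times\mathbb R^n$ is an *$\varepsilon$-simulation relation* if, for all $(x_a,x)\in\mathcal R$,

1. $|H_a(x_a)-Cx|\le\varepsilon$, and
2. for every successor $x_a^+$ of $x_a$ there is a successor $x^+$ of $x$ with $(x_a^+,x^+)\in\mathcal R$.

It *covers* $\mathbb X_0$ if each $x_0\in\mathbb X_0$ is related to some $x_{a0}\in\mathbb X_{a0}$.

### 2.3 Converse control refinement & problem statement

Refinability of all controllers can be expressed through single paths.

**Proposition 4.** *Every well-posed controller for $\Sigma_a$ has an $\varepsilon$-refinement if and only if for each $x_0\in\mathbb X_0$ there is an $x_{a0}\in\mathbb X_{a0}$ such that*
$$\text{every abstract path from }x_{a0}\text{ is }\varepsilon\text{-tracked by a path from }x_0.\tag{3}$$

*Proof.* Any selection of one trajectory per initial state is a well-posed controller. If (3) holds, select for each $x_0$ a trajectory that tracks the controlled continuation of the corresponding $x_{a0}$. If the condition fails at some $x_0$, select for each $x_{a0}$ a trajectory that cannot be $\varepsilon$-tracked from $x_0$. This abstract controller has no $\varepsilon$-refinement. ∎

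Let $\varepsilon_{\rm ref}$ be the infimum of the $\varepsilon$ for which these equivalent conditions hold. Let $\varepsilon_{\rm sim}$ be the infimum of the $\varepsilon$ for which an $\varepsilon$-simulation relation covers $\mathbb X_0$. A related pair satisfies (3) by induction on time, so $\varepsilon_{\rm ref}\le\varepsilon_{\rm sim}$.

**Problem 1.** For a concrete DS of order $n$ and an abstract DS, how large can $\varepsilon_{\rm sim}$ be relative to $\varepsilon_{\rm ref}$?

## 3. Converse control refinement

We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $a\asymp b$ if also $b\lesssim a$.

### 3.1 Pairs of scenarios

For general abstractions, condition (3) gives no multiplicative bound on $\varepsilon_{\rm sim}$.

**Example 1.** Take $x_1^+=x_2$, $x_2^+=u$, $y=x_1$, initially at rest. Let $\Sigma_a$ have two paths, which coincide at times $0$ and $1$ and have output zero there. From time $2$ on, one has output $1$ and the other $-1$. Each can be tracked exactly, so $\varepsilon_{\rm ref}=0$. A simulation relation must fix $y(2)=x_2(1)$ before the paths separate, so $\varepsilon_{\rm sim}=1$.

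This obstruction is detected by looking at two paths together.

**Definition 5.** A pair $(x_{a0},x_0)$ *passes the two-scenario test at level $\gamma$* if the following holds for all $t\in\mathbb N$. Any two abstract paths from $x_{a0}$ that agree on $[0,t]$ are $\gamma$-tracked, respectively, by two concrete paths from $x_0$ that agree on $[0,t]$.

The two abstract paths may be equal, and the concrete paths may depend on their entire future. Every pair in a $\gamma$-simulation relation passes the test at level $\gamma$. For an abstract DS, single paths already imply the test.

**Proposition 6.** *If $\Sigma_a$ is an abstract DS and (3) holds, then $(x_{a0},x_0)$ passes the two-scenario test at level $3\varepsilon$.*

*Proof.* Let $\xi,\xi'$ agree on $[0,t]$ and be driven by $s_a,s_a'$. The shifted sequences $s_a(t+\cdot)$ and $s_a'(t+\cdot)$ take values in $\mathbb S_a$, so they drive paths $\eta,\eta'$ from $x_{a0}$. By linearity,
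$$\xi'(t+i)-\xi(t+i)=\eta'(i)-\eta(i).$$
Let $x,\chi,\chi'$ be paths from $x_0$ that $\varepsilon$-track $\xi,\eta,\eta'$. Put $x'=x$ on $[0,t]$ and $x'(t+i)=x(t+i)+\chi'(i)-\chi(i)$. This is a concrete path, and it $3\varepsilon$-tracks $\xi'$. ∎

### 3.2 A lossless driving variable

Signals on $\mathbb N$ are extended by zero to $\mathbb Z$. A *filter* is an absolutely summable sequence of complex matrices acting by convolution. We identify it with the function $F(z)=\sum_tF_tz^t$ on the unit circle $\partial\mathbb D$, and call it *causal* if $F_t=0$ for $t<0$. Its pointwise adjoint is $F^*$. The projection $P_-$ retains the coefficients with $t<0$, and $P_+=I-P_-$. The peak gain
$$\|F\|_{\rm pk}=\sup_{|\eta|=1}\sum_t|\eta^*F_t|$$
satisfies $\|Fe\|_\infty\le\|F\|_{\rm pk}\|e\|_\infty$.

For a Blaschke product $\theta$ of degree $n$, the space $H^2\ominus\theta H^2$ has dimension $n$. Its reproducing kernel is $k_a(z)=(1-\overline{\theta(a)}\theta(z))/(1-\bar az)$. For any orthonormal basis $b_1,\dots,b_n$ of this space,
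$$\|k_a\|_2^2=\frac{1-|\theta(a)|^2}{1-|a|^2}=\sum_{i=1}^n|b_i(a)|^2.\tag{4}$$

The next lemma collects classical facts: the linear-quadratic inner factorisation, the rational Bernstein inequality (Li et al., 1995), and the Hankel estimate of Boyd and Doyle (1987). We give the proof because nothing is assumed about poles or zeros.

**Lemma 7.** *Suppose that some path of $\Sigma$ from the origin has non-zero output. There are a change of driving variable $v=D(s-Kx)$ with $D$ surjective, a real causal rational filter $G$, and a Blaschke product $\theta$ of degree $n$ with the following properties.*

1. *Paths from the origin have output $y=Gv$. Moreover $G^*G=I$, and a signal $v$ on $\mathbb N$ is bounded whenever $Gv$ is.*
2. *The filter $L=\theta G^*$ is causal, and $\|G'\|\le|\theta'|$ on $\partial\mathbb D$.*
3. $\|I-GG^*\|_{\rm pk}\le4n+1$.

*Proof.* Restrict (2) to its reachable subspace, where every state can be steered to zero. The optimal cost $V(x)=\inf\sum_{t\ge0}|y(t)|^2$ is then a finite non-negative quadratic form. Completing the square in the Bellman equation gives
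$$|Cx|^2+V(A_dx+B_ds)=V(x)+|D(s-Kx)|^2,\tag{5}$$
with $D$ of full row rank.

By (5), a path from the origin with $v=0$ has $y=0$. Hence $y=Gv$, where $G$ is the impulse response under $s=Kx+D^+v$ and $D^+$ is a right inverse. If $v$ has finite support, summing (5) gives $y\in\ell^2$. Then $V(x(T))\le\sum_{t\ge T}|y(t)|^2\to0$, so $\|y\|_2=\|v\|_2$. Thus $G^*G=I$, and a minimal realisation $G_t=\tilde C\tilde A^{t-1}\tilde B$, $t\ge1$, has a stable matrix $\tilde A$ of size at most $n$.

Let $V_T$ be the optimal cost over $T$ steps, and choose $T$ with $\ker V_T=\ker V_{T+1}$. From this subspace the output can be held at zero forever. Hence $V$ is at most a multiple of $V_T$. A bounded output therefore makes $V(x(t))$ bounded, and (5) makes $v$ bounded. This proves item 1.

Let the zeros of $\theta$ be the eigenvalues of $\tilde A$ with multiplicity, padded with zeros at the origin. Since $G^*=\tilde B^T(zI-\tilde A^T)^{-1}\tilde C^T$, the filter $\theta G^*$ is causal. For unit vectors $\eta_1,\eta_2$, the function $g=\eta_1^*G\eta_2$ is thus orthogonal to $z\theta H^2$. It follows that $g'(a)=\langle g,zk_a^2\rangle$, so $|g'(a)|\le\|k_a\|_2^2$. Letting $a$ tend radially to the circle in (4) proves item 2.

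Finally, put $\Pi=GG^*$. For $t\ge0$ we have $\Pi_t=\tilde C\tilde A^tQ$ with a fixed matrix $Q$. The Hankel matrix $(\Pi_{i+j+1})_{i,j\ge0}$ has rank at most $n$ and norm at most one, so its trace norm is at most $n$. Its diagonal and first superdiagonal blocks give $\sum_{t\ge1}\|\Pi_t\|\le2n$. Item 3 follows from $\Pi_{-t}=\Pi_t^T$ and $\|I-\Pi_0\|\le1$. ∎

### 3.3 A causal partition of unity

The least-squares input for a target $y$ is formally $G^*y$, which depends on the future of $y$. We will split this input by time scale and predict each part separately. The time scales of a system of order $n$ can be arbitrarily far apart, so the splitting must not pay for the ranges between them. Analytic partitions of unity go back to Jones (1983) and Bourgain (1984). The one needed here is built from the following scale function.

**Lemma 8.** *Let $\theta$ be a Blaschke product of degree $n\ge1$. Let $Z=\{\zeta\in\partial\mathbb D:\theta(\zeta)^2=1\}$, and let $d$ denote arc distance to $Z$. There is a function $W$ with positive real part, analytic in $\mathbb D$ and across $\partial\mathbb D\setminus Z$, such that*
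$$|\theta'|\le2/d,\qquad|W|\gtrsim d^{-1/4},\qquad|W'|\lesssim|W|/d\qquad\text{on }\partial\mathbb D\setminus Z.\tag{6}$$
*Moreover, there is a $W_1\in H^4$ with $\|W_1\|_4^4\lesssim n$ and*
$$|W(z)-W_1(z)|\lesssim(1-|z|)^{-1/4}\qquad\text{in }\mathbb D.\tag{7}$$

*Proof.* Write $\theta(e^{i\omega})=e^{i\vartheta(\omega)}$, so that $\vartheta'=|\theta'|>0$. The $2n$ points of $Z$ are alternately the zeros and the poles of $(1-\theta)/(1+\theta)$. Differentiating the logarithm of its modulus gives
$$\frac{\vartheta'}{\sin\vartheta}=\frac12\sum_{e^{i\alpha}\in Z}\pm\cot\frac{\omega-\alpha}{2}.$$
When the terms are ordered by $\omega-\alpha\in[d,2\pi-d]$, the cotangents are monotone and the signs alternate. Hence $\vartheta'\le\cot(d/2)\le2/d$.

*A weight.* Put $\rho=1/|I|$ on each component arc $I$ of $\partial\mathbb D\setminus Z$, so that $\int\rho=2n$. Let $w_1=(\mathcal M\rho^{1/2})^{1/2}$, where $\mathcal M$ is the Hardy–Littlewood maximal operator. Then $w_1\ge\rho^{1/4}$, and the maximal theorem gives $\|w_1\|_4^4\lesssim n$. By Coifman and Rochberg (1980), the square root of a maximal function is an $A_1$ weight with an absolute constant. That is, for every arc $J$,
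$$\operatorname{avg}_Jw_1\lesssim\operatorname{ess\,inf}_Jw_1.\tag{8}$$

There is an absolute constant $\kappa$ such that $b=d^{-1/4}-\kappa\rho^{1/4}$ has integral zero on each component $I$. Only the components containing an endpoint of $J$ contribute to $\int_Jb$. Therefore
$$\Big|\int_Jb\Big|\lesssim|J|^{3/4}.\tag{9}$$

*The function $W$.* For $\sigma\in\partial\mathbb D$ put $a(\sigma)=(1-d(\sigma)/4)\sigma$, and define
$$h(\sigma,z)=\frac{1+\overline{a(\sigma)}z}{1-\overline{a(\sigma)}z},\qquad\mathcal H\varphi(z)=\int h(\sigma,z)\varphi(\sigma)\,|d\sigma|.$$
Set $w=d^{-1/4}+w_1$ and $W=\mathcal Hw$. For $|z|\le1$,
$$|1-\overline{a(\sigma)}z|\asymp d(\sigma)+|\sigma-z|.$$
For $z=\zeta\in\partial\mathbb D$, this is also comparable to $d(\zeta)+|\sigma-\zeta|$. Thus $W$ has positive real part and the stated analyticity.

Let $J_\zeta$ be the arc of length $d(\zeta)$ centred at $\zeta$. On this arc $\operatorname{Re}h(\sigma,\zeta)\gtrsim1/d(\zeta)$, so
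$$\operatorname{Re}W(\zeta)\gtrsim\operatorname{avg}_{J_\zeta}w\gtrsim d(\zeta)^{-1/4}.$$
For every arc $J\supseteq J_\zeta$, (8) and (9) give
$$\operatorname{avg}_Jw\lesssim|J|^{-1/4}+\operatorname{ess\,inf}_Jw_1\lesssim\operatorname{avg}_{J_\zeta}w\lesssim|W(\zeta)|.$$
Summing over the dyadic dilates of $J_\zeta$, we obtain
$$|W'(\zeta)|\lesssim\int\frac{w(\sigma)\,|d\sigma|}{(d(\zeta)+|\sigma-\zeta|)^2}\lesssim\frac{|W(\zeta)|}{d(\zeta)}.$$
This proves (6).

*The splitting.* Put $W_1=\mathcal H(\kappa\rho^{1/4}+w_1)$, so that $W-W_1=\mathcal Hb$. For $0<r<1$ and $g\in L^{4/3}$,
$$\langle\mathcal H\varphi(r\,\cdot),g\rangle=\int\varphi(\sigma)\,\overline{2(P_+g)(ra(\sigma))-g_0}\;|d\sigma|.$$
The Riesz projection theorem and the radial maximal theorem bound this by a constant times $\|\varphi\|_4\|g\|_{4/3}$. Hence $\mathcal H:L^4\to H^4$ has norm $\lesssim1$, and $\|W_1\|_4^4\lesssim n$.

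Fix $z\in\mathbb D$. The primitive of $b$ that vanishes at $\arg z$ is periodic, and by (9) its modulus at $\sigma$ is $\lesssim|\sigma-z|^{3/4}$. The derivative of $h(\cdot,z)$ along the circle is $\lesssim|\sigma-z|^{-2}$ in modulus. Integration by parts yields
$$|\mathcal Hb(z)|\lesssim\int|\sigma-z|^{-5/4}|d\sigma|\lesssim(1-|z|)^{-1/4}.\qquad∎$$

We also use Carleson's contour lemma together with his embedding theorem (Carleson, 1962; Duren, 1970, Chapters 9 and 12). For every finite Blaschke product $\theta$, there is a finite system $\Gamma$ of closed rectifiable curves in $\mathbb D$, with winding number one about each zero of $\theta$, such that
$$1\lesssim|\theta|\le\tfrac12\ \text{ on }\Gamma,\qquad\int_\Gamma|g|^2|dz|\lesssim\|g\|_2^2\quad\text{for all }g\in H^2.\tag{10}$$

**Proposition 9.** *For $G$ and $\theta$ as in Lemma 7, there are finitely many causal scalar filters $R,p_j,q_j$ such that*
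$$\theta R+\sum_jp_jq_j=1,\qquad\sum_j\|p_jG\|_{\rm pk}\,\|P_-(q_jG^*)\|_{\rm pk}\lesssim n.\tag{11}$$

*Proof.* For causal filters, write $f\equiv g$ if $\bar\theta(f-g)$ is causal. Equivalently, $f$ and $g$ agree at the zeros of $\theta$, counted with multiplicity.

*Step 1: one filter per time scale.* For $\tau>0$ let
$$r_\tau=\frac{\tau W^4}{(W+\tau^{1/4})^8},\qquad\beta_\tau=\|P_-(r_\tau\bar\theta)\|_2.$$
Since $\operatorname{Re}W>0$, we have $|W+\tau^{1/4}|\ge\max(|W|,\tau^{1/4})$. Hence
$$|r_\tau|\le\min\{\tau|W|^{-4},\ \tau^{-1}|W|^4\}\le1.\tag{12}$$
On the circle, (6) gives $|r_\tau|\lesssim\tau d$ and $|r_\tau'|\le12|r_\tau||W'/W|\lesssim\tau$. Recall also that $\|G'\|\le|\theta'|\le2/d$. Therefore $r_\tau$, $r_\tau\bar\theta$ and $r_\tau\theta G$, set to zero on $Z$, are bounded by one and have Lipschitz constants $\lesssim\tau$. In particular $r_\tau$ has summable coefficients and is a causal filter.

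*Step 2: two factors per time scale.* Fix $\tau$ and abbreviate $r=r_\tau$, $\beta=\beta_\tau$, $\lambda=1+\tau$. Call a vector-valued function $f\in L^2$ *concentrated* if $\|f\|_2\lesssim\beta$ and
$$\Big(\sum_{|t|\ge N}|f_t|^2\Big)^{1/2}\lesssim\frac{\beta\lambda}{N}\qquad\text{for all }N\ge1.$$
Cauchy–Schwarz on $|t|<\lambda$ and on the subsequent dyadic blocks then gives $\sum_t|f_t|\lesssim\beta\sqrt\lambda$.

Let $\Phi$ be bounded by one with Lipschitz constant $\lesssim\lambda$. Convolution with a Jackson kernel gives a trigonometric polynomial of degree less than $N/2$ that is bounded by one and lies within uniform distance $\lesssim\lambda/N$ of $\Phi$. Replacing $\Phi$ by this polynomial proves two facts:

- If $Y\in H^2$ and $\|Y\|_2\le\beta$, then $P_-(\Phi Y)$ is concentrated.
- If $f$ is concentrated, then so is $\Phi f$.

Now define the causal filters
$$f=\theta P_-(r\bar\theta),\qquad p=r\theta P_-(r\bar\theta f),\qquad q=r^2.$$
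Here $\|f\|_2=\beta$, $f\equiv r$ and $p\equiv r^3$. For a unit vector $\eta$,
$$\eta^*P_-(qG^*)=P_-(r\bar\theta\cdot f\eta^*L),\qquad\eta^*pG=(\eta^*r\theta G)\,P_-(r\bar\theta f).$$
Since $\|L\|\le1$ on the circle, both functions are concentrated. Restoring the index, we have
$$p_\tau q_\tau\equiv r_\tau^5,\qquad\|p_\tau G\|_{\rm pk}\|P_-(q_\tau G^*)\|_{\rm pk}\lesssim(1+\tau)\beta_\tau^2.\tag{13}$$

*Step 3: the total cost.* Duality, the residue theorem and (10) give
$$\beta_\tau=\sup_{g\in H^2,\ \|g\|_2\le1}\Big|\frac1{2\pi i}\int_\Gamma\frac{r_\tau g}{\theta}\,dz\Big|\lesssim\Big(\int_\Gamma|r_\tau|^2|dz|\Big)^{1/2}.$$
Using (12) and then (7),
$$\int_0^\infty(1+\tau)\beta_\tau^2\,\frac{d\tau}\tau\lesssim\int_\Gamma(1+|W|^4)|dz|\lesssim\int_\Gamma|W_1|^4|dz|+\int_\Gamma\frac{|dz|}{1-|z|}.$$
The first term on the right is $\lesssim n$, by (10) applied to $W_1^2$. On $\Gamma$ we have $|\theta|\le1/2$, so (4) gives $(1-|z|)^{-1}\lesssim\sum_i|b_i(z)|^2$. By (10), the second term is also $\lesssim n$.

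*Step 4: a finite partition.* Substitute $x=\tau^{1/4}/W(z)$ and rotate the ray of integration to the positive axis. This gives
$$\int_0^\infty r_\tau(z)^5\,\frac{d\tau}\tau=4\int_0^\infty\frac{x^{19}\,dx}{(1+x)^{40}}=:c_0>0\qquad(z\in\mathbb D).$$
By (12), the integral converges absolutely and locally uniformly, so it may be differentiated in $z$.

Form the finite-dimensional vector consisting of $(1+\tau)\beta_\tau^2$ and the interpolation data of $r_\tau^5$ at the zeros of $\theta$. The integral of an integrable finite-dimensional function against a positive measure is a finite non-negative combination of its values (Richter, 1957). Applied to the measure $d\tau/(c_0\tau)$, this yields scales $\tau_j$ and weights $\mu_j\ge0$ with
$$\sum_j\mu_jr_{\tau_j}^5\equiv1,\qquad\sum_j\mu_j(1+\tau_j)\beta_{\tau_j}^2\lesssim n.$$
Take $p_j=\mu_jp_{\tau_j}$, $q_j=q_{\tau_j}$ and $R=\bar\theta(1-\sum_jp_jq_j)$. Then (11) follows from (13). ∎

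### 3.4 Main result: from control refinement to simulation

We first treat arbitrary abstractions.

**Theorem 10.** *There is an absolute constant $c_1$ with the following property. Let $\Sigma$ be a DS of order $n$ with unconstrained inputs that satisfies Assumption 1, and let $\Sigma_a$ be any abstraction. Every pair $(x_{a0},x_0)$ that passes the two-scenario test at level $\gamma$ belongs to a $c_1n\gamma$-simulation relation.*

*Proof.* Let $\bar x(t)=A_d^tx_0$. The concrete paths from $x_0$ are the sums of $\bar x$ and a path from the origin. If they all have the same output, then $\bar x$ already $\gamma$-tracks every abstract path $\xi$ from $x_{a0}$, and the pairs $(\xi(t),\bar x(t))$ form the required relation.

Otherwise Lemma 7 and Proposition 9 apply. For each abstract path $\xi$ from $x_{a0}$, define the target $y^\xi=H_a(\xi)-C\bar x$. We construct an ideal input, predict it causally, and then form the relation.

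*i) An ideal input.* The test provides signals $v,e$ on $\mathbb N$ with
$$y^\xi=Gv+e,\qquad\|e\|_\infty\le\gamma.$$
Define the two-sided signal $\tilde v^\xi=v+G^*e$. It does not depend on the decomposition. Indeed, if $(v',e')$ is another one, then $G(v-v')=e'-e$ is bounded. By Lemma 7, $v-v'$ is bounded and therefore equals $G^*(e'-e)$.

The signal $\tilde v^\xi$ is bounded on each half-line $(-\infty,t]$, so causal filters act on it associatively. From $LG=\theta I$ we obtain
$$\theta\tilde v^\xi=Ly^\xi,\qquad y^\xi-G\tilde v^\xi=(I-GG^*)e.\tag{14}$$

*ii) Causal prediction.* Fix one infinite extension of every finite abstract path from $x_{a0}$. For $t\ge0$, let $\xi'$ be the chosen extension of $\xi(0),\dots,\xi(t+1)$, and set
$$m_j^\xi(t)=(q_j\tilde v^{\xi'})(t).$$
For $t<0$, set $m_j^\xi(t)=0$. We claim that
$$\|q_j\tilde v^\xi-m_j^\xi\|_\infty\le2\gamma\,\|P_-(q_jG^*)\|_{\rm pk}.\tag{15}$$

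At a time $t<0$, the difference is $(P_-(q_jG^*)e)(t)$, because $v$ and $e$ vanish at negative times.

For $t\ge0$, apply the test to $\xi$ and $\xi'$ on $[0,t+1]$. The two resulting concrete paths can be driven by the same values of $s$ on $[0,t]$. They give decompositions $(v,e)$ of $y^\xi$ and $(v',e')$ of $y^{\xi'}$ with $v=v'$ and $e=e'$ up to time $t$. By part i), these decompositions may be used to compute the ideal inputs. Hence
$$\big(q_j(\tilde v^\xi-\tilde v^{\xi'})\big)(t)=\big(P_-(q_jG^*)(e-e')\big)(t).$$
Since $\|e-e'\|_\infty\le2\gamma$, this proves (15).

*iii) The relation.* Put
$$\hat v^\xi=RLy^\xi+\sum_jp_jm_j^\xi.$$
This input vanishes at negative times, and its value at time $t$ depends only on $\xi(0),\dots,\xi(t+1)$. By (11) and (14),
$$y^\xi-G\hat v^\xi=(I-GG^*)e+\sum_jp_jG\,(q_j\tilde v^\xi-m_j^\xi).$$
Lemma 7, (11) and (15) bound the peak norm of the right-hand side by $c_1n\gamma$. As $G$ and $y^\xi$ are real, the same bound holds with $\operatorname{Re}\hat v^\xi$ in place of $\hat v^\xi$.

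Let $x^\xi$ be the sum of $\bar x$ and the path from the origin driven by $s=Kx+D^+\operatorname{Re}\hat v^\xi$. It $c_1n\gamma$-tracks $\xi$, and $x^\xi(t)$ depends only on $\xi(0),\dots,\xi(t)$. Define
$$\mathcal R=\{(\xi(t),x^\xi(t)):\ \xi\text{ a path from }x_{a0},\ t\in\mathbb N\}.$$
Given such a pair and a successor $x_a^+$ of $\xi(t)$, extend $\xi(0),\dots,\xi(t),x_a^+$ to a path $\xi'$. Then $x^{\xi'}(t)=x^\xi(t)$, and $x^{\xi'}(t+1)$ is a successor related to $x_a^+$. Thus $\mathcal R$ is a $c_1n\gamma$-simulation relation containing $(x_{a0},x_0)$. ∎

The upper bound in Problem 1 now follows.

**Theorem 11.** *Let $\Sigma$ be a DS of order $n$ with unconstrained inputs, and let $\Sigma_a$ be an abstract DS, both satisfying Assumption 1. Let $\varepsilon\ge0$. If every well-posed controller for $\Sigma_a$ has an $\varepsilon$-refinement, then a $3c_1n\varepsilon$-simulation relation covers $\mathbb X_0$. In particular,*
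$$\varepsilon_{\rm ref}\le\varepsilon_{\rm sim}\le3c_1n\,\varepsilon_{\rm ref}.$$

*Proof.* For each $x_0\in\mathbb X_0$, apply Proposition 4, Proposition 6 and Theorem 10 in turn. The union of the resulting relations is a simulation relation of the same precision. ∎

For $\varepsilon=0$, this shows that the sufficient condition of Chen et al. (2017) is also necessary. That case is close to the geometric theory of exact linear simulation (van der Schaft, 2004). The substance of Theorem 11 is the uniform bound for $\varepsilon>0$.

The following example shows that linear growth is unavoidable. Its use of widely separated time constants follows Boyd and Doyle (1987).

**Example 2.** Let $n\ge3$ and $N=n-2$. Put $g_1=1$ and $g_j=2(-1)^{j-1}$ for $2\le j\le N$. The partial sums of the $g_j$ are $\pm1$, while $\sum_j|g_j|=2n-5$. The concrete DS has state $(w,\chi_0,\dots,\chi_N)$ and equations
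$$\begin{aligned}0&=w-u_1,\qquad0=\chi_0-u_2,\\a_j\chi_j^+&=\chi_j-(1-a_j)(\chi_{j-1}+g_jw),\qquad1\le j\le N,\\y&=(\Lambda w,\ \chi_0,\ \mu\chi_N),\end{aligned}\tag{16}$$
where $0<a_j<1$ and $\Lambda,\mu>0$. The next values of $w$ and $\chi_0$ are free.

The abstract DS is $0=x_a-u_a$, $y_a=(\Lambda x_a,0,0)$, with DV representation $x_a^+=s_a$ and $\mathbb S_a=[-1,1]$. Both systems start at the origin and satisfy Assumption 1.

**Theorem 12.** *For every $n\ge3$ and $\delta>0$, the parameters of Example 2 can be chosen so that*
$$\varepsilon_{\rm ref}\le1+\delta,\qquad\varepsilon_{\rm sim}\ge2n-5-\delta.$$
*Hence the linear growth in Theorems 10 and 11 is optimal, already for three outputs and an abstract DS of order one.*

*Proof.* We first bound $\varepsilon_{\rm ref}$. Given an abstract path, take $w=x_a$. Let $T_1,\dots,T_N$ be independent random variables with $\Pr(T_j=t)=(1-a_j)a_j^t$ for $t\in\mathbb N$, and put $S_{ij}=T_i+\dots+T_j$. For any bounded $\chi_0$, the difference equations in (16) are solved by
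$$\chi_j(t)=\mathsf E\,\chi_0(t+S_{1j})+\sum_{i\le j}g_i\,\mathsf E\,w(t+S_{ij}).\tag{17}$$
It remains to choose $\chi_0$ so that all initial values vanish.

Fix $0<\eta<1/2$. The laws of $T_j+t$ and $T_j$ are at $\ell^1$ distance $2(1-a_j^t)$, which tends to zero as $a_j\to1$. We can therefore choose $a_1,t_1,a_2,t_2,\dots$ successively, with integers $0=t_0<t_1<\dots<t_N$, so that:

- for $i\le j$, the law of $S_{ij}$ is within $\ell^1$ distance $\eta$ of that of $T_j$;
- $\Pr(t_{j-1}<S_{1j}\le t_j)\ge1-\eta$.

Since the partial sums of the $g_i$ are $\pm1$, the sum in (17) has modulus at most $1+2N\eta$.

Let $\chi_0=\alpha_l$ on $(t_{l-1},t_l]$ and $\chi_0=0$ elsewhere, so that $\chi_0(0)=0$. The conditions $\chi_j(0)=0$, $1\le j\le N$, form a linear system for $\alpha$ with matrix $Q_{jl}=\Pr(t_{l-1}<S_{1j}\le t_l)$. The maximum absolute row sum of $I-Q$ is at most $2\eta$. The system thus has a solution with
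$$\|\chi_0\|_\infty\le\frac{1+2N\eta}{1-2\eta}.$$
By (17), $\|\chi_N\|_\infty\le\|\chi_0\|_\infty+2N$. For small $\eta$ and $\mu$, every abstract path is therefore $(1+\delta)$-tracked, whatever the value of $\Lambda$.

Next let $\mathcal R$ be a $\gamma$-simulation relation containing $(0,0)$. Each concrete state occurring in $\mathcal R$ determines $(\chi_1^+,\dots,\chi_N^+)$ through (16). Let $\mathcal S$ be the set of these vectors, and note that $0\in\mathcal S$.

The abstraction can always move to either of $\pm1$. So for every $\chi\in\mathcal S$ and either sign, there are $w$, $\chi_0$ and $\chi^+\in\mathcal S$ with
$$|w\mp1|\le\gamma/\Lambda,\qquad|\chi_0|\le\gamma,\qquad|\chi_N|\le\gamma/\mu,$$
$$\chi_j=a_j\chi_j^++(1-a_j)(\chi_{j-1}+g_jw),\qquad1\le j\le N.\tag{18}$$
Solving (18) for $\chi_{j-1}$ shows, by downward induction on $j$, that $\mathcal S$ is bounded.

Put $M_j=\sup_{\mathcal S}\chi_j$ and $M_0=\gamma$. In the $j$th equation of (18), choose the sign opposite to that of $g_j$ and take the supremum over $\mathcal S$. This gives
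$$M_j\le M_{j-1}-|g_j|(1-\gamma/\Lambda).$$
Summing over $j$ and using $M_N\ge0$, we find
$$\gamma\ge\frac{2n-5}{1+(2n-5)/\Lambda}.$$
For large $\Lambda$, this is at least $2n-5-\delta$. Finally, by Proposition 6, the pair $(0,0)$ passes the two-scenario test at level $3(1+\delta)$, which gives the claim about Theorem 10. ∎

## 4. Conclusion

For a linear descriptor plant of order $n$ and an abstract DS, the worst ratio between the best simulation precision and the best behavioural refinement error is of order $n$. A lower bound on the precision of all simulation relations therefore also bounds every other refinement method, up to this factor. For arbitrary abstractions single trajectories are not enough, but pairs of trajectories determine the simulation precision to within $O(n)$.

The results concern time-invariant plants with unconstrained inputs and the Euclidean output norm. As in the behavioural definition of refinement, internal stability is not required. State bounds can be included by appending weighted states to the concrete output and zeros to the abstract one. This leaves $n$ unchanged, and those bounds are then relaxed by the same factor. The best value of $c_1$ and the case of time-varying plants remain open.
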